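# Windowed coherence for generative compressed sensing: the receptive field replaces the latent dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering signals near the range of a depth-$d$ ReLU network $G:\mathbb R^k\to\mathbb R^n$ from random rows of a unitary matrix. Berk, Brugiapaglia, Plan, Scott, Sheng and Yılmaz proved that $O(\|\alpha\|_2^2\,kd\log(n/k))$ model-adapted draws suffice, where $\alpha$ is the local coherence vector. This is typically at least quadratic in $k$. We show that the cost is additive over windows. If the signal is cut into $B$ windows, and window $b$ sees $r_b$ latent coordinates and has coherence vector $\alpha_b$, then $O(\log(2B)\sum_b\|\alpha_b\|_2^2\,r_bd\log(en/r_b))$ draws give the same guarantee. One window returns the earlier theorem, while for networks with small receptive fields the bound is nearly linear in $k$. A lower bound against every i.i.d. sampling scheme shows that the bound is sharp, including both logarithms. We also avoid the factor $\log(2B)$ for the DFT by sampling in bands, and obtain polynomial-time recovery when the receptive field and depth are bounded.

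## 1 Introduction

In compressed sensing one reconstructs $x_0\in\mathbb R^n$ from $m\ll n$ noisy linear measurements, knowing that $x_0$ lies near a set of low complexity. Bora et al. [1] proposed taking this set to be the range of a neural network. Let $\sigma(u)=\max\{u,0\}$ act entrywise.

**Definition 1.1 (Generative network).** A *network of depth $d$* is a map $G(z)=W^{(d)}\sigma(\cdots W^{(2)}\sigma(W^{(1)}z))$. It is a *$(k,d,n)$-generative network* if it maps $\mathbb R^k$ to $\mathbb R^n$, is not identically zero, and $k$ and all hidden widths are at most $n$. Its *secant cone* is $\mathcal T=\operatorname{range}(G)-\operatorname{range}(G)$.

In applications such as MRI, the available measurements are the rows $f_1^*,\dots,f_n^*$ of a fixed unitary matrix $F\in\mathbb C^{n\times n}$.

**Definition 1.2 (Sampled matrix).** Given a probability vector $p$, draw $j_1,\dots,j_m$ independently from $p$. The *sampled matrix* $A$ has rows $f_{j_i}^*/\sqrt{mp_{j_i}}$.

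The *local coherences* are $\alpha_j=\sup\{|\langle f_j,x\rangle|:x\in\mathcal T,\ \|x\|_2\le1\}$. The main theorem of Berk et al. [3], stated there with a slight enlargement of $\mathcal T$, guarantees recovery when $p_j\propto\alpha_j^2$ and
$$m\gtrsim\|\alpha\|_2^2\big(kd\log(n/k)+\log(2/\varepsilon)\big).\tag{1}$$
If one linear piece of $G$ has rank $k$, then $\|\alpha\|_2^2\ge k/2$. The bound then exceeds $n$ once $k\gtrsim\sqrt n$, and [3] asks whether the quadratic dependence can be made linear.

The product in (1) comes from a union bound, which multiplies the cost of controlling one secant by the entropy of all secants. We show that this is wasteful whenever each part of the signal depends on few latent coordinates, as it does for a convolutional decoder.

**Definition 1.3 (Windows and receptive size).** A *window system* consists of matrices $P_1,\dots,P_B\in\mathbb R^{n\times n}$ with $\sum_bP_b^*P_b=I$. For $1\le r\le w$, we say that $G$ has *receptive size $(r,w)$* in a window $P$ if $\operatorname{range}(PG)$ lies in the range of a depth-$d$ network with $r$ inputs and hidden widths at most $w$.

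Disjoint patches, overlapping tapers and tight filter banks are all window systems. Every $(k,d,n)$-generative network has receptive size $(k,n)$ in every window, so the definition excludes no network.

**Definition 1.4 (Windowed coherence).** The coherence vector $\alpha_b\in\mathbb R^n$ of window $b$ has entries
$$\alpha_{b,j}=\sup\{|\langle P_bf_j,P_bx\rangle|:\ x\in\mathcal T,\ \|P_bx\|_2\le1\}.$$

We will see that each window pays only for its own coherence times its own entropy, although a single measurement mixes all the windows.

**Prior Work.** Uniform sampling was analysed in [2], and model-adapted sampling in [3, 4]. Later work treats Lipschitz generators and coherence on the secant cone itself [5], denoising [6], Bernoulli sampling [7], infinite dimensions [8] and conditional generators [9]. To our knowledge, all these bounds for ReLU networks keep the product of a global coherence and a global entropy.

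For sparse vectors the analogous product has long been avoidable [10], and the method extends to other atomic models [11] at the price of several logarithms. Haviv and Regev [12] reduced the logarithms by encoding amplitude levels. Burstein, Iosevich and Krause [13] recently reached $s\log(2s)\log(2en/s)$ rows for $s$-sparse vectors and flat unitary matrices, by controlling the levels with an entropic descent.

Steps 2, 4 and 5 in the proof of Lemma A2.1 use that scheme, with the $q$-norm potential of [14]. On its own, the scheme would lose a logarithm of the coherence and so would not recover (1). The new Step 3 reduces the loss to $\log(2B)$, which is the correct factor.

Our lower bound is in the spirit of [15] and uses the tent maps of [16]. Local-to-global guarantees for convolutional sparse coding appear in [17], and patch generators were studied empirically in [18]. Section 3 borrows filtering from sparse Fourier algorithms [19] and the analysis of projected gradient descent from [20].

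**Notation.** The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_\delta$ depends only on $\delta$. We write $a\lesssim b$ for $a\le Cb$. The map $\Pi_{\mathcal V}$ selects a nearest point in a closed set $\mathcal V$. Throughout, $\varepsilon\in(0,1)$.

## 2 Main Result

**Theorem 2.1.** Let $G$ be a $(k,d,n)$-generative network, $F$ a unitary matrix, and $P_1,\dots,P_B$ a window system in which $G$ has receptive sizes $(r_b,w_b)$. Put
$$h_b=r_bd\log\Big(\frac{ew_b}{r_b}\Big)\log(2B)+\log\frac2\varepsilon,\qquad p_j\propto\sum_{b=1}^Bh_b\,\alpha_{b,j}^2 .$$
If
$$m\ge C\sum_{b=1}^Bh_b\|\alpha_b\|_2^2,\tag{2}$$
then the sampled matrix $A$ satisfies the following with probability at least $1-\varepsilon$.

**Statement 2.1.** Let $x_0\in\mathbb R^n$ and the noise $\eta$ be arbitrary. Put $y=Ax_0+\eta$ and $x^\perp=x_0-\Pi_{\operatorname{range}(G)}x_0$. Every $\hat x\in\operatorname{range}(G)$ that minimizes $\|Ax-y\|_2$ over $\operatorname{range}(G)$ to within $\hat\varepsilon$ satisfies
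$$\|\hat x-x_0\|_2\le\|x^\perp\|_2+3\|Ax^\perp\|_2+3\|\eta\|_2+\tfrac32\hat\varepsilon .$$

**Remark 2.1.** In the notation of [3], $A=SDF/\sqrt m$ and our $\eta$ is the preconditioned noise $\tilde D\eta$, so the error bound is unchanged. Any upper bounds may replace the $\alpha_{b,j}$. Taking $B=1$ therefore gives (1) for $n\ge2k$. The expected number of distinct rows is at most $\sum_j\min\{1,mp_j\}$, so the saving from saturated rows in [7] is retained.

**Remark 2.2.** Suppose that $r_b=r$, $Br\lesssim k$, and each window is well behaved in the sense that $\|\alpha_b\|_2^2\lesssim rd$. Up to logarithms, (2) asks for $krd^2$ draws. For a well-behaved network, (1) asks for $k^2d^2$.

For well-conditioned local networks, neither the coherence nor the sampling distribution of [3] has to change. Partition the latent coordinates into $B$ *tiles*, and let $O_b$ be the set of output coordinates that depend on tile $b$. Call $b'$ a *neighbour* of $b$ if $b'=b$ or $O_b\cap O_{b'}\neq\emptyset$.

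**Corollary 2.2.** Suppose that each tile has at most $Q$ neighbours, which together contain at most $r\le k$ latent coordinates. Suppose also that for some $\lambda>0$ and $\kappa\ge1$,
$$\lambda\|z-z'\|_2\le\|G(z)-G(z')\|_2\le\kappa\lambda\|z-z'\|_2\quad\text{for all }z,z'.$$
With $p_j\propto\alpha_j^2$, Statement 2.1 holds with probability at least $1-\varepsilon$ provided that
$$m\ge C\kappa^2Q^2\|\alpha\|_2^2\big(rd\log(en/r)\log(2\kappa B)+\log(2/\varepsilon)\big).$$
If $Q=1$, the bi-Lipschitz hypothesis can be dropped and $\kappa$ replaced by $1$.

For bounded $\kappa$ and $Q$, the factor $k$ in (1) has thus become $r$, up to logarithms. The next result shows that (2) is sharp.

**Theorem 2.3.** Let $K\ge1$, $r\ge3$ and $d\ge6$ be integers, and let $B\ge C$ and $w\ge(CKrd)^4$ be powers of two. Put $k=Br$ and $n=Bw$, and let $F$ be the Walsh–Hadamard matrix. There is a $(k,d,n)$-generative network, with receptive size $(r,w)$ and $\|\alpha_b\|_2^2\le CK$ in each of $B$ disjoint patches, that has the following property. For every $p$ and every
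$$m\le c\,BK\,rd\log(w)\log(B),$$
with probability at least $3/4$ two distinct signals in $\operatorname{range}(G)$ have identical measurements.

**Remark 2.3.** Fix $K,r,d$ and take $w=B$, so that $n\asymp k^2$. For these networks the optimal number of i.i.d. draws has order $k\log^2k$, and (2) attains it. The bound (1) has order at least $k^2\log k$ and exceeds $n$.

A better notion of coherence alone would not close this gap. Here $\mathcal T$ contains $BK$ vectors with disjoint spectra. Under any $p$, one of them needs at least $BK$ draws on average to be seen at all, and $BK\cdot kd$ is already quadratic in $k$.

## 3 Band Sampling and Computation

**Sampling in bands.** The factor $\log B$ in Theorem 2.3 is caused by the independence of the draws. For the DFT it can be avoided.

Let $F:x\mapsto\hat x$ be the unitary Fourier transform on a finite abelian group $\Gamma$ of order $n$. Let $\emptyset\ne I\subseteq\Gamma$ satisfy $|I+I|\le8|I|$, as a box in dimension at most three does. Let $\psi$ and $\phi$ be $1_I$ and $1_I*1_I$, normalized in $\ell_2$, and define the band
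$$\Sigma=\{\xi:|\hat\phi(\xi)|^2>|\hat\psi(\xi)|^2/10\}.$$
Let $\alpha^{\rm loc}$ be the vector of local coherences for the cone of pointwise products
$$\mathcal T^{\rm loc}=\{\chi(\cdot-t)\,x:\ x\in\mathcal T,\ t\in\Gamma,\ \chi\in\{\phi,\psi\}\}.$$

**Theorem 3.1.** Suppose that $G$ has receptive size $(r,w)$ on every translate of $I+I$, and that $\operatorname{range}(G)$ is invariant under translation by a subgroup of index $\rho$. Draw
$$m_0\ge C\|\alpha^{\rm loc}\|_2^2\big(rd\log(ew/r)+\log(2\rho/\varepsilon)\big)$$
centres $\omega_i$ independently from $p_\omega\propto(\alpha^{\rm loc}_\omega)^2$, and put
$$W(\xi)=\frac1{m_0}\sum_{i}\frac{(|\hat\phi|^21_\Sigma)(\xi-\omega_i)}{p_{\omega_i}} .$$
Then $A=\operatorname{diag}(W)^{1/2}F$ has at most $80\,m_0n/|I|$ nonzero rows, and it satisfies Statement 2.1 with probability at least $1-\varepsilon$.

The value $\rho=n$ is always allowed. For a periodic convolutional decoder, one can take $\rho$ to be the total upsampling factor. The sampled fraction $80m_0/|I|$ then involves only local quantities, however large the image is. If $r\lesssim k|I|/n$ and the term $\log(2\rho/\varepsilon)$ does not dominate, the number of rows is $O(\|\alpha^{\rm loc}\|_2^2\,kd\log(ew/r))$. This has the form of (1), with the coherence of a single window.

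**Computation.** Let the $P_b$ be coordinate projections onto disjoint patches. Suppose that each $\mathcal V_b=\operatorname{range}(P_bG)$ is given as the range of a depth-$d$ network of size $(r_b,w_b)$, and put $\mathcal V=\mathcal V_1+\dots+\mathcal V_B$.

**Proposition 3.2.** In this setting, under the hypotheses of Theorem 2.1, the following holds with probability at least $1-\varepsilon$. For all $x_0$ and $\eta$, the iterates
$$x^{(0)}=0,\qquad x^{(t+1)}=\Pi_{\mathcal V}\big(x^{(t)}+\operatorname{Re}A^*(y-Ax^{(t)})\big)$$
satisfy
$$\|x^{(t)}-x_0\|_2\le2^{-t}\|x_0\|_2+\|x^\perp\|_2+5\|Ax^\perp\|_2+5\|\eta\|_2 .$$
Each projection, and upper bounds on all the $\alpha_{b,j}$ that are tight to a factor $\sqrt2$, can be computed with $n\sum_b(ew_b/r_b)^{O(r_bd)}$ linear or convex quadratic programs.

## 4 Conclusion

The cost of model-adapted sampling adds over windows, up to a factor $\log(2B)$ that i.i.d. sampling cannot avoid in general. For networks with small receptive fields, this gives the nearly linear dependence on $k$ asked for in [3].

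No gain is claimed for a general fully connected network. Indeed, Theorem 2.3 with constant $B$ shows that some networks require (1). Two questions remain: the correct dependence on $\kappa$ in Corollary 2.2, and whether dependent sampling can remove $\log(2B)$ for every unitary matrix.

## A1 Generalized Main Result

All our upper bounds follow from one theorem, which allows arbitrary sampling probabilities and decompositions.

**Theorem A1.1.** For $b=1,\dots,B$, let $\mathcal A_b$ be a nonempty subset of the unit ball of $\mathbb R^n$, contained in a union of $N_b$ subspaces of dimension at most $\ell_b$. Let $H_b\ge\max\{1,\ell_b+\log N_b\}$ and $a_{b,j}\ge\sup_{y\in\mathcal A_b}|\langle f_j,y\rangle|$. Let $\kappa\ge1$ and $\delta\in(0,1)$, and suppose that
$$mp_j\ge C_\delta\kappa^2\sum_ba_{b,j}^2\big(H_b\log(2\kappa B)+\log(2/\varepsilon)\big)\quad\text{for all }j.$$
Then, with probability at least $1-\varepsilon$,
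$$\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta(1+\|x\|_2^2)$$
for all $x=\sum_bt_by_b$ with $y_b\in\mathcal A_b$ and $\|t\|_2\le\kappa$.

We combine it with two standard facts [1, 2, 3], whose proofs are recalled in Section A3.

**Lemma A1.2.** Consider a depth-$d$ network with $r$ inputs and hidden widths at most $w$, where $w\ge r$. Its range is a union of at most $(ew/r)^{r(d-1)}$ polyhedral cones of dimension at most $r$. Hence any linear image of its secant cone lies in $N$ subspaces of dimension at most $\ell$, with $\ell+\log N\le2rd\log(ew/r)$.

**Lemma A1.3.** If $\|Ax\|_2\ge\frac23\|x\|_2$ on $\mathcal T$, then Statement 2.1 holds.

*Proof of Theorem 2.1.* Take $\mathcal A_b=\{P_b^*P_bx:x\in\mathcal T,\ \|P_bx\|_2\le1\}$, which lies in the unit ball because $\|P_b\|\le1$. We may use $a_{b,j}=\alpha_{b,j}$ and $H_b=2r_bd\log(ew_b/r_b)$.

A unit vector $x\in\mathcal T$ equals $\sum_bP_b^*P_bx$. This has the required form, with $t_b=\|P_bx\|_2$ and $\|t\|_2=1$. Theorem A1.1 with $\kappa=1$ and $\delta=1/8$ gives $\|Ax\|_2^2\ge3/4$, and Lemma A1.3 applies. ∎

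*Proof of Corollary 2.2.* Let $\mathcal T_b$ be the set of vectors $G(z)-G(z')$ with $z-z'$ supported on tile $b$, and let $\mathcal A_b$ be its intersection with the unit ball. The set $\mathcal T_b$ is closed under real scalar multiples. Its elements are supported on $O_b$, and they do not change when the latent coordinates outside the neighbours of $b$ are set to zero. We may therefore take $H_b=2rd\log(en/r)$.

Changing one tile at a time writes $x=G(z)-G(z')$ as $\sum_bx_b$ with $x_b\in\mathcal T_b$ and
$$\sum_b\|x_b\|_2^2\le\kappa^2\lambda^2\|z-z'\|_2^2\le\kappa^2\|x\|_2^2 .$$
If $Q=1$, the $x_b$ have disjoint supports, so $\sum_b\|x_b\|_2^2=\|x\|_2^2$ without any further hypothesis.

Greedily colour the tiles with $Q^2$ colours so that tiles of one colour share no neighbour. Fix a colour, and for its tiles choose $y_b\in\mathcal A_b$ and $c_b\in\mathbb R$. Pasting together the latent codes on the disjoint neighbourhoods shows that $\sum c_by_b\in\mathcal T$. The supports are disjoint, so
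$$\Big|\sum c_b\langle f_j,y_b\rangle\Big|\le\alpha_j\|c\|_2 .$$
Optimizing over $c$, separately for the real and imaginary parts, gives $\sum|\langle f_j,y_b\rangle|^2\le2\alpha_j^2$. Summing over the colours, we may take $\sum_ba_{b,j}^2\le2Q^2\alpha_j^2$. Now apply Theorem A1.1 with $\delta=1/8$, followed by Lemma A1.3. ∎

## A2 Proof of Theorem A1.1

We reduce to finite sets, whose elements we call *atoms*.

**Lemma A2.1.** Let $\mathcal N_1,\dots,\mathcal N_B\subset\mathbb R^n$ be finite and nonempty. Let $\kappa\ge1$, $\delta\in(0,1)$, $M>0$, $\Lambda\ge\log(2\kappa B)$, and
$$q_b\ge\max\{2,\ \log|\mathcal N_b|,\ \log(2/\varepsilon)/\Lambda\}.$$
Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^n$ taking finitely many values. Suppose that $\mathbb E\langle X,y\rangle^2\le\kappa^2$ for every atom $y$, and that almost surely
$$\sum_bq_b\max_{y\in\mathcal N_b}\langle X,y\rangle^2\le M.\tag{3}$$
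If $m\ge C_\delta M\Lambda$, then with probability at least $1-\varepsilon$, every $x=\sum_bt_by_b$ with $y_b\in\mathcal N_b$ and $\|t\|_2\le1$ satisfies
$$\Big|\frac1m\sum_{i\le m}\langle X_i,x\rangle^2-\mathbb E\langle X,x\rangle^2\Big|\le\delta\big(1+\mathbb E\langle X,x\rangle^2\big).$$

The lemma is proved in Section A3. To deduce the theorem, consider for each subspace $U$ in the cover of $\mathcal A_b$ the compact symmetric convex set
$$\mathcal Q=\{y\in U:\ \|y\|_2\le1,\ |\langle f_j,y\rangle|\le a_{b,j}\text{ for all }j\}\supseteq\mathcal A_b\cap U .$$
By the volume argument in its span, $\mathcal Q$ is covered by at most $5^{\ell_b}$ translates of $\frac12\mathcal Q$ with centres in $\mathcal Q$. Let $\mathcal N_b$ collect these centres over all $U$. Then $\log|\mathcal N_b|\le2H_b$. Iterating the cover writes each $y_b\in\mathcal A_b$ as $\sum_{l\ge0}2^{-l}y_{b,l}$ with $y_{b,l}\in\mathcal N_b$.

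Let $\delta'=c\delta$ and $R=\lceil\log_2(2\kappa\sqrt B/\delta')\rceil$. Apply Lemma A2.1 to the $BR$ sets $\sqrt2\,\kappa\,2^{-l/2}\mathcal N_b$, $0\le l<R$, with parameters $\sqrt2\kappa$, $\delta'$, $\varepsilon/2$ and
$$\Lambda=\log(4\kappa BR),\qquad q_{b,l}=q_b:=2H_b+\frac{\log(4/\varepsilon)}\Lambda,\qquad M=4\kappa^2\max_{j:p_j>0}\sum_b\frac{q_ba_{b,j}^2}{p_j}.$$
Do this twice, with $X$ the real part and then the imaginary part of $f_j/\sqrt{p_j}$, where $j\sim p$. Since $\Lambda\le C_\delta\log(2\kappa B)$, the hypothesis of the theorem gives the required bound on $m$. Rows with $p_j=0$ annihilate all atoms, so the two expectations add up to the squared Euclidean norm.

Split $x=\sum_{b,l}t_b2^{-l}y_{b,l}$ as $x'+x''$, where $x'$ contains the terms with $l<R$. The coefficients of $x'$ in the scaled atoms are $t_b2^{-l/2}/(\sqrt2\kappa)$, and their squares sum to at most $1$. Therefore
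$$\big|\|Ax'\|_2^2-\|x'\|_2^2\big|\le\delta'(2+\|x'\|_2^2).$$
The same inequality applies to each $y\in\mathcal N_b$ and gives $\|Ay\|_2\le2$.

The absolute values of the coefficients of $x''$ sum to at most $\kappa\sqrt B\,2^{1-R}\le\delta'$. Hence $\|x''\|_2\le\delta'$ and $\|Ax''\|_2\le2\delta'$. Expanding the squares gives $|\|Ax\|_2^2-\|x\|_2^2|\le C\delta'(1+\|x\|_2^2)$, which proves the theorem for small $c$. ∎

## A3 Proof of the Lemmas

*Proof of Lemma A1.2.* Any $w$ hyperplanes cut $\mathbb R^r$ into at most $\sum_{i\le r}\binom wi\le(ew/r)^r$ regions. So each hidden layer multiplies the number of polyhedral cones of linearity by at most $(ew/r)^r$. The difference of the images of two such cones spans at most $2r$ dimensions. ∎

*Proof of Lemma A1.3.* Let $\bar x=x_0-x^\perp$. Then $\hat x-\bar x\in\mathcal T$, and
$$\tfrac23\|\hat x-\bar x\|_2\le\|A\hat x-y\|_2+\|A\bar x-y\|_2\le2\|Ax^\perp+\eta\|_2+\hat\varepsilon .$$
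The triangle inequality finishes the proof. ∎

*Proof of Lemma A2.1.* We call the indices $b$ *blocks* and label each atom by its block. For $i\le2m$ and $v\in\mathbb R^n$, write $v(i)=\langle X_i,v\rangle$. Put $\mu^2=M/\min_bq_b$. By (3) and Cauchy–Schwarz, $|x(i)|\le\mu$. Note also that $\mu^2\log(2/\varepsilon)\le M\Lambda$.

**Step 1: symmetrization.** Suppose that some $x$ violates the conclusion for $X_1,\dots,X_m$, and put $e_x=\mathbb E\langle X,x\rangle^2$. The mean of $x(i)^2$ over $m<i\le2m$ has variance at most $\mu^2e_x/m$. By Chebyshev's inequality, it lies within $\frac\delta2(1+e_x)$ of $e_x$ with probability at least $1/2$.

In that case the two sample means differ by some $D\ge\frac\delta2(1+e_x)$, and one plus their sum is at most $3(1+e_x)+D\le7D/\delta$. Now swap each pair $X_i,X_{m+i}$ at random. It suffices to bound by $\varepsilon/2$ the probability that some $x$ has
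$$\Big|\sum_{i\le2m}\tau_i\,x(i)^2\Big|\ge\frac\delta7\Big(m+\sum_{i\le2m}x(i)^2\Big),\tag{4}$$
where $\tau_1,\dots,\tau_m$ are independent signs and $\tau_{m+i}=-\tau_i$.

For $y\in\mathcal N_b$, the variable $Z=q_b\,y(i)^2/M$ lies in $[0,1]$, so $\mathbb Ee^Z\le\exp((e-1)q_b\kappa^2/M)$. By Markov's inequality and a union bound,
$$\sum_{i\le2m}y(i)^2\le5\kappa^2m\quad\text{for every atom }y,\tag{5}$$
except with probability $\sum_be^{q_b-mq_b/M}\le\varepsilon/4$.

Fix a sample satisfying (5), and let $\gamma\in(0,1/2]$. We show that with probability at least $1-\varepsilon/4$ over the signs, every $x$ satisfies
$$\Big|\sum_i\tau_i\,x(i)^2\Big|\le C\gamma\Big(m+\sum_ix(i)^2\Big)+C_\gamma M\Lambda .\tag{6}$$
Taking $\gamma=c\delta$ then rules out (4). We may assume $\mu\ge\gamma$, since otherwise (6) is trivial.

**Step 2: levels.** Let $u_s=\gamma(1+\gamma)^s$, and let $s_*$ be the largest $s$ with $u_s\le\mu$. Sums over $s$ run from $0$ to $s_*$. We repeatedly use the geometric bound $\sum_{s:u_s\le v}u_s^2\le C_\gamma v^2$.

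Put $\Delta_0=u_0^2$, $\Delta_s=u_s^2-u_{s-1}^2$ for $s\ge1$, and $L_s=\{i:|x(i)|\ge u_s\}$ for $s\ge-1$. Then
$$0\le x(i)^2-\sum_s\Delta_s1_{L_s}(i)\le\gamma^2+2\gamma\,x(i)^2.\tag{7}$$
The next two steps approximate each $L_s$ by a set with a short description.

**Step 3: locating the levels.** Call block $b$ *small* if $q_b\le\log B$, and *large* otherwise. The small blocks contain at most $B^2$ atoms in total.

For a set $J$ of atoms of large blocks, let $q(J)$ be the sum of the corresponding values $q_b$. Let $\mathcal C_s(J)$ be the set of $i$ such that $|y(i)|\ge u_s/(4\sqrt B)$ for some atom $y$ that belongs to $J$ or to a small block.

We claim that for each $x=\sum t_by_b$ there are sets $J_s\subseteq\{y_1,\dots,y_B\}$ such that $\mathcal C_s=\mathcal C_s(J_s)$ satisfies
$$|L_s\setminus\mathcal C_s|\le\gamma|L_s|,\qquad\sum_su_s^2\,q(J_s)\le C_\gamma M\log(2B),\qquad\sum_su_s^2|\mathcal C_s|\le C_\gamma B^3\kappa^2m.\tag{8}$$

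Put $v_b=Mt_b^2/q_b$, so that $\sum q_bv_b\le M$. By (3) and Cauchy–Schwarz, every set $\mathcal B$ of blocks has
$$\sum_{b\in\mathcal B}|t_b\,y_b(i)|\le\Big(\sum_{b\in\mathcal B}v_b\Big)^{1/2}.$$
Call $b$ *active* at level $s$ if $v_b\ge u_s^2/(16B)$, and let $i\in L_s$. The inactive blocks contribute at most $u_s/4$ to $|x(i)|$. So do the blocks with $|y_b(i)|<u_s/(4\sqrt B)$. The set $\mathcal B_i$ of remaining blocks therefore has $\sum_{b\in\mathcal B_i}v_b\ge u_s^2/4$.

Select each active block independently with probability $\min\{1,\lambda v_b/u_s^2\}$, where $\lambda=4\log(3/\gamma)$. Let $J_s$ consist of the atoms $y_b$ of the selected large blocks. If any block of $\mathcal B_i$ is selected, then $i\in\mathcal C_s$. Hence $\mathbb P(i\notin\mathcal C_s)\le e^{-\lambda/4}=\gamma/3$.

By Markov's inequality, some selection satisfies the first part of (8) and has $q(J_s)$ at most three times its mean. For these selections,
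$$\sum_su_s^2q(J_s)\le3\sum_bq_b\sum_{s:\,u_s^2\le16Bv_b}\min\{u_s^2,\lambda v_b\}\le C_\gamma\log(2B)\sum_bq_bv_b .$$
Indeed, the levels with $u_s^2\le v_b$ contribute a geometric sum, and at most $C_\gamma\log(2B)$ levels remain. This is the second part of (8).

Finally, at most $B+B^2$ atoms are used across all the sets $\mathcal C_s$. Each such atom $y$ contributes at most $C_\gamma B\sum_iy(i)^2$ to $\sum_su_s^2|\mathcal C_s|$. Together with (5), this proves the third part.

**Step 4: descent.** Define
$$\Psi(\theta)=\tfrac12\sum_b\big\|(\langle\theta,y\rangle)_{y\in\mathcal N_b}\big\|_{q_b}^2 .$$
For $q\ge2$, the function $\frac12\|\cdot\|_q^2$ is continuously differentiable. By Hölder's inequality, its second derivative in a direction $h$ is at most $(q-1)\|h\|_q^2$ away from the origin. Since $|\mathcal N_b|^{1/q_b}\le e$, condition (3) gives
$$\Psi(\theta+aX_i)\le\Psi(\theta)+a\langle\nabla\Psi(\theta),X_i\rangle+4Ma^2\qquad(a\in\mathbb R).\tag{9}$$
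The potential $\Psi(\theta)-\langle\theta,x\rangle$ vanishes at $\theta=0$. It is always at least $-1/2$, because $\langle\theta,x\rangle\le\frac12\sum_b(t_b^2+\langle\theta,y_b\rangle^2)$.

Start from $\theta=0$ and process the levels in the order $s=s_*,\dots,0$. While some $i\in\mathcal C_s$ has
$$|\langle\nabla\Psi(\theta),X_i\rangle-x(i)|>\gamma u_s/3,$$
add $\pm\frac{\gamma u_s}{24M}X_i$ to $\theta$, with the sign opposite to that of the discrepancy. By (9), each step lowers the potential by at least $\gamma^2u_s^2/(144M)$, so the process terminates.

Let $\nu_s\in\mathbb Z^{\mathcal C_s}$ record the signed number of steps taken at each index during level $s$. Since the total decrease is at most $1/2$,
$$\sum_su_s^2\|\nu_s\|_1\le72M/\gamma^2.\tag{10}$$
Let $\theta_s$ be the value of $\theta$ at the end of level $s$, and put
$$E_s=\{i\in\mathcal C_s:\ |\langle\nabla\Psi(\theta_s),X_i\rangle|\ge(1-\gamma/3)u_s\}.$$
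The set $E_s$ is determined by the *record* $(J_{s'},\nu_{s'})_{s'\ge s}$, with no further reference to $x$.

Since $(1-2\gamma/3)(1+\gamma)\ge1$, we have $L_s\cap\mathcal C_s\subseteq E_s\subseteq L_{s-1}$. An index $i$ lies in $L_{s-1}\setminus L_s$ for at most one $s$, and for that $s$ we have $\Delta_s\le\gamma^2+3\gamma x(i)^2$. Combining this with (7) and the first part of (8) gives
$$\sum_i\Big|x(i)^2-\sum_s\Delta_s1_{E_s}(i)\Big|\le C\gamma\Big(m+\sum_ix(i)^2\Big).\tag{11}$$

**Step 5: a union bound over records.** Fix $\beta\ge1$. Assign to a pair $(J,\nu)$ at level $s$, with $\nu\in\mathbb Z^{\mathcal C_s(J)}$, the length
$$\ell_s=2+2q(J)+\beta\|\nu\|_1+4e^{-\beta}|\mathcal C_s(J)| .$$
We have $\sum_{a\in\mathbb Z}e^{-\beta|a|}\le\exp(4e^{-\beta})$ and
$$\sum_Je^{-2q(J)}\le\exp\Big(\sum_{b\text{ large}}|\mathcal N_b|e^{-2q_b}\Big)\le e .$$
Thus $\sum_{(J,\nu)}e^{-\ell_s}\le e^{-1}$ at each level. It follows that the sum of $\exp(-\sum_{s'\ge s}\ell_{s'})$ over all $s$ and all records is at most $1$.

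For a fixed set $E$, the sum $\sum_{i\in E}\tau_i$ consists of at most $|E|$ independent signs. By Hoeffding's inequality, its modulus exceeds $\gamma|E|+a/(2\gamma)$ with probability at most $2e^{-a}$. So with probability at least $1-\varepsilon/4$, all records satisfy
$$\Big|\sum_{i\in E_s}\tau_i\Big|\le\gamma|E_s|+\frac1{2\gamma}\Big(\log\frac8\varepsilon+\sum_{s'\ge s}\ell_{s'}\Big).$$
Multiply by $\Delta_s$ and sum, using $\sum_{s\le s'}\Delta_s=u_{s'}^2$:
$$\sum_s\Delta_s\Big|\sum_{i\in E_s}\tau_i\Big|\le\gamma\sum_s\Delta_s|E_s|+\frac1{2\gamma}\Big(\mu^2\log\frac8\varepsilon+\sum_su_s^2\ell_s\Big).\tag{12}$$
For the record of any $x$, (8) and (10) give
$$\sum_su_s^2\ell_s\le C_\gamma\big(M\log(2B)+\beta M+e^{-\beta}B^3\kappa^2m\big).$$
Choose $\beta=\log(C'_\gamma B^3\kappa^2)$, with $C'_\gamma$ so large that the last term contributes at most $\gamma^2m$. Then $\beta\le C_\gamma\Lambda$, and (11) and (12) yield (6). ∎

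## A4 Proof of Theorem 2.3

Put $J=\lfloor\frac12\log_2w\rfloor$ and $L=(r-2)(d-5)J\asymp rd\log w$.

**A code.** By the Gilbert–Varshamov bound, there is a subspace $\mathcal C\subseteq\mathbb F_2^L$ of codimension at most $L/16$ whose nonzero elements have weight at least $cL$. Choose a linear map $R$ on $\mathbb F_2^L$ with kernel $\mathcal C$ and image contained in $\mathcal C$. Define
$$u(y)=\big((-1)^y,(-1)^{Ry}\big)\in\{\pm1\}^{2L}.$$
If $y\ne y'$, then one of $y-y'$ and $R(y-y')$ is a nonzero element of $\mathcal C$. So $u(y)$ and $u(y')$ differ in at least $cL$ places.

**The patch network.** We construct a depth-$d$ network $G_0$, with $r$ inputs and widths at most $w$, whose range is
$$\{t\,e_a\otimes u(y):\ t\ge0,\ 1\le a\le K,\ y\in\mathbb F_2^L\}\subset\mathbb R^{2KL}\subseteq\mathbb R^w.\tag{13}$$
We first build a network $g$ on $\mathbb R^{r-1}$ that uses biases. Recall that one hidden layer of $N+2$ units computes any family of continuous piecewise affine functions of one variable with $N$ common breakpoints.

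1. Let $T(v)=\max\{0,1-|2v-1|\}$. One layer of $2^J+3$ units computes the iterates $T,\dots,T^J$. So $d-5$ layers compute the $L$ numbers $T^i(z_l)$ with $1\le i\le(d-5)J$ and $l\le r-2$. Call them $v_1,\dots,v_L$. Since $T$ maps both $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$, every strict sign pattern of $(v_i-\frac12)_i$ occurs. Choose $\theta>0$ such that every pattern occurs with all $|v_i-\frac12|\ge2\theta$.

2. The next layer computes three families of functions with values in $[0,1]$. The bit $y_i$ equals $0$ for $v_i\le\frac12-\theta$ and $1$ for $v_i\ge\frac12+\theta$. The penalty $\pi_i$ equals $1$ for $|v_i-\frac12|\le\theta$ and $0$ for $|v_i-\frac12|\ge2\theta$. The hats $h_1(z_{r-1}),\dots,h_K(z_{r-1})$ have disjoint supports and height $1$.

3. The next layer computes the gates $\lambda_a=\sigma(h_a-\sum_i\pi_i)$. It also computes a vector $\tilde u$ that equals $u(y)$ whenever $y$ is binary. This is possible because each entry of $u(y)$ is a function of one partial sum of the $y_i$, with values in $\{0,\dots,L\}$.

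4. One more hidden layer gives the outputs $\sigma(\tilde u_\zeta+\lambda_a)-\sigma(\tilde u_\zeta-\lambda_a)-\lambda_a$, which clip $\tilde u_\zeta$ to $[-\lambda_a,\lambda_a]$.

If every gate vanishes, the output is zero. If $\lambda_a>0$, then the other gates vanish and $y$ is binary, so the output is $\lambda_ae_a\otimes u(y)$. Every pair $(a,y)$ occurs with $\lambda_a=1$.

To remove the biases, add an input $z_0$ and an initial layer that computes $t=\sigma(z_0)$ and passes on $z$. Carry $t$ through the network and multiply every bias by it. The output is $t\,g(z/t)$ for $t>0$. It is zero for $t=0$, by continuity and the boundedness of $g$. There are $d-1$ hidden layers, each of width $O(r\sqrt w+L^2+KL)\le w$. This proves (13).

**Coherence.** Write $F=F_B\otimes F_w$, where $F_N$ is the normalized Walsh–Hadamard matrix of order $N$. Index the patches by $b\in\mathbb F_2^\beta$, where $\beta=\log_2B$, and set
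$$G((z_b)_b)=(F_w^{-1}G_0(z_b))_b .$$
Every nonzero difference $v$ of two vectors in (13) has at least $cL$ entries of modulus $\|v\|_\infty$. Hence $\alpha_{b,j}^2\le C/(BL)$ for the $2BKL$ rows $j=(\xi,a,\zeta)$ with $\xi\in\mathbb F_2^\beta$, $a\le K$ and $\zeta\le2L$. For all other rows $\alpha_{b,j}=0$. Therefore $\|\alpha_b\|_2^2\le CK$.

The secants with patches $(-1)^{\xi\cdot b}F_w^{-1}(e_a\otimes u(0))$ are the $BK$ vectors mentioned in Remark 2.3.

**A collision.** Fix $p$, and let $m\le BKL\log(B)/32$. Choose $a$ such that the rows $(\cdot,a,\cdot)$ have total probability at most $1/K$. There is a set $Z$ of at least $L/2$ indices $\zeta\le L$ for which the rows $(\cdot,a,\zeta)$ have total probability at most $2/(KL)$.

For each $\zeta\in Z$, at least $B/2$ of these rows have probability at most $4/(BKL)$. Each of those is missed with probability at least $\exp(-8m/(BKL))\ge B^{-1/4}$.

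Let $U_\zeta=\{\xi:(\xi,a,\zeta)\text{ is never drawn}\}$, so that $\mathbb E|U_\zeta|\ge B^{3/4}/2$. The events that distinct rows are missed are negatively correlated, so $\operatorname{Var}|U_\zeta|\le\mathbb E|U_\zeta|$. For $B\ge C$, Chebyshev's inequality gives $\mathbb P(|U_\zeta|<\sqrt B)\le1/8$. By Markov's inequality, with probability at least $3/4$ the set $Z'=\{\zeta\in Z:|U_\zeta|\ge\sqrt B\}$ has at least $L/4$ elements.

On this event, consider the matrices $\Xi\in\mathbb F_2^{L\times\beta}$ whose row $\Xi_\zeta$ lies in $U_\zeta$ for $\zeta\in Z'$ and is zero otherwise. There are at least $B^{L/8}$ of them, while $R\Xi$ takes at most $B^{L/16}$ values. So two distinct such matrices satisfy $R\Xi=R\Xi'$.

Form two signals in $\operatorname{range}(G)$ by letting $G_0$ output $e_a\otimes u(\Xi b)$, respectively $e_a\otimes u(\Xi'b)$, on patch $b$. These signals are distinct. Their spectra agree on all rows with $\zeta>L$, because $R\Xi=R\Xi'$. For $\zeta\le L$, the transform of the character $b\mapsto(-1)^{\Xi_\zeta\cdot b}$ is supported at $\xi=\Xi_\zeta$. The spectra can therefore differ only at the rows $(\Xi_\zeta,a,\zeta)$ and $(\Xi'_\zeta,a,\zeta)$ with $\zeta\in Z'$. None of these rows was drawn. ∎

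## A5 Proofs for Section 3

*Proof of Theorem 3.1.* Let $Z=\sum_\xi|\hat\psi(\xi)|^4$, so that $|\hat\phi|^2=|\hat\psi|^4/Z$. By Parseval's identity and Cauchy–Schwarz,
$$nZ=\|\psi*\psi\|_2^2\ge\frac{\|\psi*\psi\|_1^2}{|I+I|}\ge\frac{|I|}8 .$$
On $\Sigma$ we have $|\hat\psi|^2>Z/10$, so $|\Sigma|\le10/Z\le80n/|I|$. This bounds the number of rows.

Write $\chi_t=\chi(\cdot-t)$. Translation does not change Fourier moduli. Moreover, every element of $\mathcal T^{\rm loc}$ is a translate of one in which $t$ belongs to a fixed set of $\rho$ coset representatives. Apply Theorem A1.1 to the unit vectors among the latter, with $B=\kappa=1$, $\delta=1/8$ and $H_1=2rd\log(ew/r)+\log(2\rho)$. With probability at least $1-\varepsilon$,
$$\tfrac34\|\chi_tx\|_2^2\le\frac1{m_0}\sum_i\frac{|\widehat{\chi_tx}(\omega_i)|^2}{p_{\omega_i}}\le\tfrac54\|\chi_tx\|_2^2\tag{14}$$
for all $x\in\mathcal T$, $t\in\Gamma$ and $\chi\in\{\phi,\psi\}$.

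We have $\sum_t\|\chi_tx\|_2^2=\|x\|_2^2$. Since $|\hat\chi|$ is even, Parseval's identity in $t$ gives
$$\sum_t|\widehat{\chi_tx}(\omega)|^2=\sum_\xi|\hat\chi(\xi-\omega)|^2|\hat x(\xi)|^2 .$$
Put $W_\chi(\xi)=m_0^{-1}\sum_i|\hat\chi(\xi-\omega_i)|^2/p_{\omega_i}$. Summing (14) over $t$ shows that $\sum_\xi W_\chi(\xi)|\hat x(\xi)|^2$ lies between $\frac34\|x\|_2^2$ and $\frac54\|x\|_2^2$.

By the definition of $\Sigma$, we have $W\ge W_\phi-W_\psi/10$. Hence $\|Ax\|_2^2\ge\frac58\|x\|_2^2$ on $\mathcal T$, and Lemma A1.3 applies. ∎

*Proof of Proposition 3.2.* Use the sets $\mathcal A_b$ from the proof of Theorem 2.1. A unit vector $u\in\mathcal V-\mathcal V$ has $P_bu\in P_b\mathcal T$, so it equals $\sum t_by_b$ with $y_b\in\mathcal A_b$ and $\|t\|_2=1$.

Apply Theorem A1.1 with each $\mathcal A_b$ listed twice, $\kappa=\sqrt2$ and $\delta=1/8$. The conclusion covers $u$ and $u\pm u'$ for all unit vectors $u,u'\in\mathcal V-\mathcal V$. By polarization,
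$$|\langle u,(I-\operatorname{Re}A^*A)u'\rangle|\le\tfrac14,\qquad\|Au\|_2^2\le\tfrac54 .$$
Let $\bar x=x_0-x^\perp\in\mathcal V$, $g_t=x^{(t)}-\bar x$ and $\eta'=Ax^\perp+\eta$. The point $x^{(t+1)}$ is at least as close as $\bar x$ to the vector being projected. Expanding the squares gives
$$\|g_{t+1}\|_2^2\le2\big\langle g_{t+1},\,(I-\operatorname{Re}A^*A)g_t+\operatorname{Re}(A^*\eta')\big\rangle .$$
Thus $\|g_{t+1}\|_2\le\frac12\|g_t\|_2+\sqrt5\,\|\eta'\|_2$. Since $\operatorname{range}(G)$ is a cone, $\|g_0\|_2=\|\bar x\|_2\le\|x_0\|_2$. Iterating gives the error bound.

The projection $\Pi_{\mathcal V}$ acts on each patch separately. The cones of Lemma A1.2 can be listed one neuron at a time by linear programming, and projecting onto one of them is a convex quadratic program.

Finally, the symmetric set $P_b\mathcal T$ is the union of the pairwise differences of these cones. For each such difference $\mathcal D$ and each real vector $g$,
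$$\sup\{\langle g,v\rangle:v\in\mathcal D,\ \|v\|_2\le1\}=\|\Pi_{\mathcal D}g\|_2 .$$
Maximize over $\mathcal D$ for $g=\operatorname{Re}f_j$ and for $g=\operatorname{Im}f_j$. The Euclidean norm of the resulting pair of numbers lies between $\alpha_{b,j}$ and $\sqrt2\,\alpha_{b,j}$. ∎
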